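\documentclass[journal,twocolumn,10pt]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\pmb{a}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bmm}{\pmb{m}}
\newcommand{\bp}{\pmb{p}}
\newcommand{\bq}{\pmb{q}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bnu}{\pmb{\nu}}
\newcommand{\bQ}{\pmb{Q}}
\newcommand{\tp}{\widetilde{\pmb{p}}}

\begin{document}

\title{On the Duality Gap in Large-Scale Clustering Based on Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the main theorem of Ma (arXiv:1010.4253), which
states that the duality gap of a distributed clustering problem tends
to zero as the number of samples grows. We do not prove that theorem
at full strength, because it is false. For samples divided equally
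among the values $-1$, $0$ and $1$, the gap is at least $1/18$,
whatever the number of samples and however they are stored. The gap
also persists for Gaussian mixtures at their true parameters. We then
give a short proof of a corrected theorem for the same primal and dual
problems. The gap is at most the suboptimality of the current
clustering plus a term measuring the differences between the database
hosts, and neither term can be omitted. For independent, identically
distributed samples on large hosts, we obtain a necessary and
sufficient condition for the gap to vanish. The proofs need no
concentration inequality and no strong duality theorem.
\end{abstract}

\section{Introduction}

A data set that is too large for one computer is usually divided among
several database hosts. One would like to cluster it without moving
the samples. Lagrangian decomposition is a natural approach: every
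host solves a problem on its own samples, and a central processor
adjusts the multipliers. Clustering is not convex, so the accuracy of
this approach depends on the duality gap.

Ma \cite{ma} applies such a decomposition to the compression based
clustering criterion of \cite{ma09}. It is justified by
\cite[Theorem 3.6]{ma}, which asserts that the duality gap tends to
zero as the number $N$ of samples tends to infinity. The argument
there assumes data of bounded diameter. It uses randomized primal and
dual problems, strong duality over probability distributions, and the
Azuma inequality.

Vanishing gaps are known for many separable non-convex problems, see
for example \cite{aubin}, \cite{udell}. Those results need many more
blocks than coupling constraints. In \cite{ma} the blocks are the
hosts rather than the samples, and every host brings its own
constraints, so the results do not force the gap to vanish. The
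closest work known to us is that of Yfantis, Wagner and Ruskowski
\cite{yfantis} on dual decomposition for $K$-means. They note the lack
of strong duality and measure the gap on small instances. We know of
no earlier correction of \cite{ma}.

In this paper, we show that \emph{the theorem of \cite{ma} is false as
stated}, so that it has no proof, simple or otherwise
(Theorem~\ref{thm_false}). We then prove that its conclusion does hold
for statistically similar hosts and nearly optimal clusterings
(Theorem~\ref{thm_true}). The proof consists of one coupling and one
explicit choice of multipliers.

The tools are borrowed. Bounding a dual value by averaging is the easy
half of the relation between duality and convexification
\cite{geoffrion}. The weakening of convex relaxations by permutations
of cluster labels is well known, see \cite{silvestri}. The comparison
of clustering costs through the Wasserstein distance goes back to
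Pollard \cite{pollard}; see also \cite{canas}. Our multipliers are the
code length terms familiar from entropy-constrained quantization
\cite{chou}, classification EM \cite{celeux} and cross-entropy
clustering \cite{tabor}.

Section~\ref{sec_problem} recalls the optimization problems.
Section~\ref{sec_false} gives the counterexamples and locates the
errors in \cite{ma}. Section~\ref{sec_true} proves the corrected
theorem. Section~\ref{sec_gauss} treats two Gaussian mixtures, and
Section~\ref{sec_conclusion} concludes.

\emph{Notation:} Vectors and matrices are set in bold face, and a
superscript $t$ means transposition. The Euclidean norm is $|\cdot|$.
Logarithms are natural, and $H(\bp)=-\sum_i p_i\log p_i$. The
Wasserstein distance $W(\rho,\rho')$ is the minimum of
$(\E|X-Y|^2)^{1/2}$ over all pairs with $X\sim\rho$ and $Y\sim\rho'$.

\section{Clustering Problem}
\label{sec_problem}

The samples are $\bx_1,\ldots,\bx_N\in{\mathbb R}^D$, with mean
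$\bar{\bx}$. Their indexes are partitioned into nonempty sets
${\mathcal N}_1,\ldots,{\mathcal N}_K$, one for each host. There are
$J\geq 2$ clusters. An assignment is an element of
\begin{align}
\Omega=\Big\{\ba=(a_{ni}) : a_{ni}\geq 0,\ \sum_{i=1}^J a_{ni}=1\Big\}.
\end{align}
Cluster $i$ has size $p_i(\ba)=\frac1N\sum_n a_{ni}$. Its mean
$\pmb{\mu}_i(\ba)$ and covariance $\pmb{\Sigma}_i(\ba)$ are computed
with the weights $a_{ni}/(Np_i(\ba))$. The clustering criterion of
\cite{ma}, with regularization $\sigma^2\geq0$, is
\begin{align}
G(\ba)=2H(\bp)+\sum_{i=1}^J p_i\log\det(\pmb{\Sigma}_i+\sigma^2\pmb{I}).
\end{align}
Empty clusters contribute zero to all such sums. For $\sigma^2>0$ the
function $G$ is continuous on $\Omega$, and we write $G^\ast$ for its
minimum.

The duality gap concerns an inner step of the algorithm. This step
fixes positive sizes $\widetilde p_i$ with sum one, orthogonal
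matrices $\pmb{A}_i$, and weights $\beta_{id}>0$. Put
\begin{align}
\bQ_i=\pmb{A}_i^t\operatorname{diag}(\beta_{i1},\ldots,\beta_{iD})\pmb{A}_i,
\quad \|\pmb{v}\|_i^2=\pmb{v}^t\bQ_i\pmb{v}.
\end{align}
Host $k$ keeps its own center $\bmm_{ik}\in{\mathbb R}^D$ for cluster
$i$. The variable $\widehat\mu_{ikd}$ of \cite{ma} is the $d$-th
coordinate of $\pmb{A}_i\bmm_{ik}$; this rotation changes no optimal
value. The objective and the residuals are
\begin{align}
F(\ba,\bmm)&=\frac1N\sum_{k=1}^K\sum_{n\in{\mathcal N}_k}\sum_{i=1}^J
a_{ni}\|\bx_n-\bmm_{ik}\|_i^2,\\
\pmb{r}_{ik}&=\bmm_{ik}-\frac{1}{\widetilde p_iN}\sum_{n=1}^N a_{ni}\bx_n .
\end{align}
The primal problem \cite[Eqn.~17]{ma} is
\begin{align}
&P^\ast=\min_{\ba\in\Omega,\,\bmm}F(\ba,\bmm)\notag\\
&\mbox{Subject to: }\bp(\ba)=\tp,\quad
\pmb{r}_{ik}=\pmb{0}\mbox{ for all }i,k.
\end{align}
The dual problem \cite[Eqn.~18]{ma} is
\begin{align}
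&D^\ast=\sup_{\pmb{\lambda},\bnu}\ \inf_{\ba\in\Omega,\,\bmm}L,\notag\\
&L=F+\sum_{i,k}\pmb{\lambda}_{ik}^t\pmb{r}_{ik}+\bnu^t(\bp(\ba)-\tp).
\label{eq_dual}
\end{align}

The centers in Eqn.~\ref{eq_dual} are unrestricted. The proof in
\cite{ma} confines each coordinate of $\pmb{A}_i\bmm_{ik}$ to the
interval spanned by that coordinate of
$\pmb{A}_i\bx_1,\ldots,\pmb{A}_i\bx_N$. We call this range the
\emph{box}, and write $D_b^\ast$ for the dual value with the centers
so confined. Feasible points lie in the box, and hence
\begin{align}
0\leq D^\ast\leq D_b^\ast\leq P^\ast .
\label{eq_order}
\end{align}
The claim of \cite{ma} is $P^\ast-D^\ast\to0$. Our counterexamples and
our upper bounds on the gap hold for both dual values.

We write $F(\ba,\bc)$ when all hosts share the centers
$\bc=(\bc_1,\ldots,\bc_J)$. Expanding the square gives
\begin{align}
F(\ba,\bc)=\sum_{i=1}^J p_i\left[\tr(\bQ_i\pmb{\Sigma}_i)
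+\|\pmb{\mu}_i-\bc_i\|_i^2\right].
\label{eq_centroid}
\end{align}
The best shared centers are thus the cluster means. Therefore
$P^\ast=P(\tp)$, where, for a probability vector $\bq$,
\begin{align}
P(\bq)=\min_{\ba\in\Omega,\,\bc}\{F(\ba,\bc):\bp(\ba)=\bq\}.
\label{eq_value}
\end{align}

Finally, we say that the parameters are \emph{generated by} an
assignment $\ba^0$ without empty clusters if
\begin{align}
\tp=\bp(\ba^0),\qquad
\bQ_i=(\pmb{\Sigma}_i(\ba^0)+\sigma^2\pmb{I})^{-1}.
\end{align}
These are the parameters that the algorithm of \cite{ma} obtains by
updating $\pmb{A}_i$ and $\beta_{id}$ at the iterate $\ba^0$.

\section{Non-Vanishing Duality Gap}
\label{sec_false}

In this section, we take
\begin{align}
D=1,\quad J=2,\quad \tp=(\tfrac12,\tfrac12),\quad Q_1=Q_2=1.
\label{eq_setting}
\end{align}
We need a lower bound on the primal value and an upper bound on the
dual value.

\begin{lemma}
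\label{lem_primal}
We have
\begin{align}
P^\ast\geq\frac1N\sum_n x_n^2-\bar x^2-\Big(\frac1N\sum_n|x_n|\Big)^2,
\end{align}
with equality if the data are symmetric about zero.
\end{lemma}
\begin{IEEEproof}
At a feasible point the two centers are $\bar x\pm\delta$, where
$\delta=\frac1N\sum_n(2a_{n1}-1)x_n$. The objective is
$\frac1N\sum_nx_n^2-\bar x^2-\delta^2$, and
$|\delta|\leq\frac1N\sum_n|x_n|$. For symmetric data, the choice
$2a_{n1}-1=\operatorname{sign}(x_n)$, with $\operatorname{sign}(0)=0$,
has the right sizes and gives equality.
\end{IEEEproof}

\begin{lemma}
\label{lem_dual}
Let $\ba,\ba'\in\Omega$, let $\bmm,\bmm'$ lie in the box, and let
$0\leq\theta\leq1$. Suppose that, for every $k$,
\begin{align}
(1-\theta)(m_{1k}+m_{2k})+\theta(m'_{1k}+m'_{2k})=2\bar x.
\label{eq_balance}
\end{align}
Then $D_b^\ast\leq(1-\theta)F(\ba,\bmm)+\theta F(\ba',\bmm')$.
\end{lemma}
\begin{IEEEproof}
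Exchanging the two cluster labels preserves $F$ and the box. Over a
point and its exchanged copy, $p_i-\frac12$ averages to zero and
$r_{ik}$ averages to $\frac12(m_{1k}+m_{2k})-\bar x$. Give weight
$(1-\theta)/2$ to each copy of $(\ba,\bmm)$ and weight $\theta/2$ to
each copy of $(\ba',\bmm')$. By Eqn.~\ref{eq_balance}, all multiplier
terms cancel in the weighted average of $L$. For every choice of
multipliers this average equals the stated bound, and $\inf L$ cannot
exceed it.
\end{IEEEproof}

\begin{theorem}
\label{thm_false}
The duality gap need not tend to zero, even for data in a fixed
bounded set. With the parameters in Eqn.~\ref{eq_setting}, the
following hold for every $\ell\geq1$.
\begin{itemize}
\item[(i)] Let the data be $\ell$ copies of each of $-1,0,1$, stored
in any way on any number of hosts. Then $P^\ast=2/9$ and
$D^\ast\leq D_b^\ast\leq1/6$. The gap is at least $1/18$.
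\item[(ii)] Fix $u>1$. Let one host store $\ell$ copies of each of
$\pm(u-1)$, and a second host $\ell$ copies of each of $\pm(u+1)$.
Then $P^\ast=1$ and $D^\ast=D_b^\ast=0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem_primal} gives $P^\ast=\frac23-\frac49$ in (i) and
$P^\ast=(u^2+1)-u^2$ in (ii).

In (i), take the clusters $\{-1\}$ and $\{0,1\}$, with centers $-1$
and $\frac12$ at every host. This point and its mirror image both have
$F=\frac23\cdot\frac14=\frac16$. Apply Lemma~\ref{lem_dual} to them
with $\theta=\frac12$.

In (ii), cluster by sign, and let each host use its own two values as
centers. Then $F=0$ and $m_{1k}+m_{2k}=0$. Apply Lemma~\ref{lem_dual}
with $\theta=0$.
\end{IEEEproof}

Replacing both weights by $\beta$ multiplies $P^\ast$, $D^\ast$ and
$D_b^\ast$ by $\beta$. The optimal primal assignments above generate
$\beta=1/(\frac29+\sigma^2)$ in (i) and $\beta=1/(1+\sigma^2)$ in (ii).
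The gaps therefore persist with the weights chosen by the algorithm
itself.

The examples reveal two separate errors in \cite{ma}. That paper
defines $PR^\ast$ as the minimum of $\E F$ over random $(\ba,\bmm)$
with $\bmm$ in the box, subject to $\E\pmb{r}_{ik}=\pmb{0}$ and
$\E[\bp(\ba)\mid\bmm]=\tp$. With $DR^\ast$ the corresponding dual
value, it argues that $P^\ast-PR^\ast\to0$ (Lemma~3.5 there) and that
$PR^\ast=DR^\ast\leq D^\ast$ (Lemmas~3.4 and~3.3 there).

The first assertion fails in (ii), where a fair choice between our
point and its exchanged copy gives $PR^\ast=0$. The faulty step is the
inequality marked (a) in \cite{ma}. The cluster means are optimal
among shared centers, but not among centers that vary with the host.

The second assertion fails in (i) with $K=1$. For a single host,
linearity in $\ba$ and Eqn.~\ref{eq_value} show that every feasible
random pair satisfies
\begin{align}
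\E F(\ba,\bmm)=\E F(\E[\ba\mid\bmm],\bmm)\geq P^\ast .
\end{align}
Hence $PR^\ast=2/9>D_b^\ast$. The argument for $DR^\ast\leq D^\ast$
overlooks that the size multipliers of the randomized dual are
functions of the centers, while those in Eqn.~\ref{eq_dual} are
constants.

\section{Vanishing Duality Gap}
\label{sec_true}

In this section, the dimension and the parameters are again arbitrary.
We bound the gap by two quantities, one for each part of
Theorem~\ref{thm_false}. Define
\begin{align}
\phi(\bnu)&=\min_{\ba,\bc}\{F(\ba,\bc)+\bnu^t\bp(\ba)\}\notag\\
&=\min_{\bq}\{P(\bq)+\bnu^t\bq\},\\
\gamma&=P^\ast-\sup_{\bnu}\{\phi(\bnu)-\bnu^t\tp\}.
\label{eq_gamma}
\end{align}
The function $\bq\mapsto\phi(\bnu)-\bnu^t\bq$ is the largest affine
minorant of $P$ with slope $-\bnu$. Thus $\gamma\geq0$ is the height
of $P$ above its convex envelope at $\tp$. It does not depend on where
the samples are stored.

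Let $\rho$ be the empirical distribution of all the samples, $\rho_k$
that of host $k$, and $w_k=|{\mathcal N}_k|/N$. The hosts are compared
through
\begin{align}
h_k=W(\rho_k,\rho),\qquad h^2=\sum_{k=1}^K w_kh_k^2.
\end{align}
We also put $s^2=\frac1N\sum_n|\bx_n-\bar{\bx}|^2$ and
$B=\max_{i,d}\beta_{id}$.

\begin{lemma}
\label{lem_sandwich}
For all data, hosts and parameters,
\begin{align}
\gamma\leq P^\ast-D^\ast\leq\gamma+B(2sh+h^2).
\end{align}
\end{lemma}
\begin{IEEEproof}
Suppose that some $\pmb{\lambda}_{ik}\neq\pmb{0}$. As $J\geq2$, we may
leave cluster $i$ empty. Then $L$ is a nonconstant affine function of
$\bmm_{ik}$, and $\inf L=-\infty$. So only $\pmb{\lambda}=\pmb{0}$
matters, and the minimization splits over the hosts:
\begin{align}
D^\ast&=\sup_{\bnu}\Big\{\sum_kw_k\phi_k(\bnu)-\bnu^t\tp\Big\},
\label{eq_split}\\
\phi_k(\bnu)&=\min_{\bc}\ \E_{X\sim\rho_k}
\min_i\left(\|X-\bc_i\|_i^2+\nu_i\right).
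\label{eq_phik}
\end{align}
Eqn.~\ref{eq_phik} with $\rho$ in place of $\rho_k$ gives $\phi$.
Since $\rho=\sum_kw_k\rho_k$, we have $\sum_kw_k\phi_k\leq\phi$. This
proves the lower bound.

For the upper bound, fix $\bnu$ and $k$, and let $X\sim\rho_k$. Choose
centers $\bc$ and a label $I=I(X)$ with
$\E[\|X-\bc_I\|_I^2+\nu_I]=\phi_k(\bnu)$. Optimality forces
$\bc_I=\E[X\mid I]$, so
\begin{align}
\E|X-\bc_I|^2\leq s_k^2:=\E|X-\bar{\bx}|^2.
\end{align}
Couple $X$ with $Y\sim\rho$ so that $\E|X-Y|^2=h_k^2$. Using the same
centers and the same label for $Y$, we get
\begin{align}
\phi(\bnu)-\phi_k(\bnu)
&\leq\E\left[\|Y-\bc_I\|_I^2-\|X-\bc_I\|_I^2\right]\notag\\
&\leq B\,\E\left[2|X-\bc_I|\,|Y-X|+|Y-X|^2\right]\notag\\
&\leq B(2s_kh_k+h_k^2).
\end{align}
Now $\sum_kw_ks_k^2=s^2$, so $\sum_kw_ks_kh_k\leq sh$ by the
Cauchy--Schwarz inequality. Hence
$\phi-\sum_kw_k\phi_k\leq B(2sh+h^2)$ for every $\bnu$. Comparing
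Eqn.~\ref{eq_gamma} with Eqn.~\ref{eq_split} finishes the proof.
\end{IEEEproof}

\begin{lemma}
\label{lem_gamma}
If $\sigma^2>0$ and the parameters are generated by $\ba^0$, then
$\gamma\leq G(\ba^0)-G^\ast$.
\end{lemma}
\begin{IEEEproof}
Choose
\begin{align}
\nu_i=\sigma^2\tr\bQ_i-D-\log\det\bQ_i-2\log\widetilde p_i.
\end{align}
Take any $\ba$ and $\bc$, and write $p_i=p_i(\ba)$ and
$\pmb{M}_i=\pmb{\Sigma}_i(\ba)+\sigma^2\pmb{I}$. Then
\begin{align}
&F(\ba,\bc)+\bnu^t\bp(\ba)\notag\\
&\geq\sum_ip_i\left[\tr(\bQ_i\pmb{M}_i)-D-\log\det\bQ_i
-2\log\widetilde p_i\right]\notag\\
&\geq\sum_ip_i\left[\log\det\pmb{M}_i-2\log\widetilde p_i\right]
\ \geq\ G(\ba).
\label{eq_major}
\end{align}
The first step is Eqn.~\ref{eq_centroid}. The second applies
$z-1\geq\log z$ to the eigenvalues of $\bQ_i\pmb{M}_i$, which are
positive. The third is the Gibbs inequality
$\sum_ip_i\log(p_i/\widetilde p_i)\geq0$. Thus $\phi(\bnu)\geq G^\ast$.

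All three steps are equalities at $\ba=\ba^0$,
$\bc_i=\pmb{\mu}_i(\ba^0)$. This point is primal feasible, so
$P^\ast+\bnu^t\tp\leq G(\ba^0)$. Therefore
$\gamma\leq P^\ast+\bnu^t\tp-\phi(\bnu)\leq G(\ba^0)-G^\ast$.
\end{IEEEproof}

\begin{lemma}
\label{lem_h}
Let the samples be independent, with a common law $\rho_\infty$ of
finite second moment. Let the sets ${\mathcal N}_k$ be nonrandom, with
$K/N\to0$. Then $\E[2sh+h^2]\to0$.
\end{lemma}
\begin{IEEEproof}
Let $e(n)$ be the mean squared Wasserstein distance between
$\rho_\infty$ and the empirical distribution of $n$ samples. It is
standard that $e(n)\to0$, and we recall why. Choose a map $T$ with
finitely many values and $\E|\bx_1-T(\bx_1)|^2\leq\epsilon^2$. The
triangle inequality gives $\sqrt{e(n)}\leq2\epsilon+\sqrt{e_T(n)}$,
where $e_T$ is the same quantity for the samples $T(\bx_n)$. On a
finite set, $W^2$ is at most the squared diameter times the total
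variation distance. So $e_T(n)\to0$ by the law of large numbers.

Hosts with at most $M$ samples have total weight at most $KM/N$. By
the triangle inequality through $\rho_\infty$,
\begin{align}
\tfrac12\E h^2\leq e(N)+\frac{KM}{N}\sup_ne(n)+\sup_{n>M}e(n).
\end{align}
Letting $N\to\infty$ and then $M\to\infty$ gives $\E h^2\to0$.
Finally, $(\E[sh])^2\leq\E s^2\,\E h^2$ and $\E s^2\leq\E|\bx_1|^2$.
\end{IEEEproof}

\begin{theorem}
\label{thm_true}
The parameters may depend on $N$ and on the data.
\begin{itemize}
\item[(i)] Under the assumptions of Lemma~\ref{lem_h}, if $B$ is
bounded by a constant, then $\E|P^\ast-D^\ast-\gamma|\to0$. In
particular, $P^\ast-D^\ast\to0$ in probability if and only if
$\gamma\to0$ in probability.
\item[(ii)] Fix $\sigma^2>0$, and let the parameters be generated by
$\ba^0$. For all data and hosts,
\begin{align}
P^\ast-D^\ast\leq\left[G(\ba^0)-G^\ast\right]+\frac{2sh+h^2}{\sigma^2}.
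\label{eq_main}
\end{align}
Under the assumptions of Lemma~\ref{lem_h}, both $P^\ast-D^\ast$ and
$P^\ast-D_b^\ast$ therefore tend to zero in probability whenever
$G(\ba^0)-G^\ast$ does.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part (i) follows from Lemmas~\ref{lem_sandwich} and~\ref{lem_h}. For
part (ii), use also Lemma~\ref{lem_gamma}, the bound
$B\leq1/\sigma^2$, and Eqn.~\ref{eq_order}.
\end{IEEEproof}

Neither term in Eqn.~\ref{eq_main} can be omitted. In
Theorem~\ref{thm_false}(i) with one host, the second term is zero and
the gap is positive. In Theorem~\ref{thm_false}(ii), the split by sign
minimizes $G$ once $u$ is large, so that the first term is zero and
the gap is again positive.

To check the last statement, start from any assignment without empty
clusters, and take its means $\bc$ and the parameters and multipliers
that it generates. Send each of the four values $x$ to a cluster
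minimizing $\|x-c_i\|_i^2+\nu_i$. By Eqn.~\ref{eq_major} and its
equality case, $G$ does not increase. It therefore suffices to compare
the partitions of the four values into at most two clusters, whose
costs do not depend on $\ell$. The split by sign costs
$2\log2+\log(1+\sigma^2)$. Every other partition has a cluster
containing both signs, so its cost tends to infinity with $u$.

Some restriction on the number of hosts is also needed. For $K=N$,
Eqn.~\ref{eq_phik} gives $\phi_k(\bnu)=\min_i\nu_i$, and so $D^\ast=0$
for all data.

We note that an exact decomposition is available if the centers stay
at the central processor. For fixed $\bc$, Eqn.~\ref{eq_value} is a
feasible and bounded linear program in $\ba$. Linear programming
duality gives, for all data and every $N$,
\begin{align}
P^\ast=\min_{\bc}\max_{\bnu}\Big\{
\frac1N\sum_{n}\min_i\left(\|\bx_n-\bc_i\|_i^2+\nu_i\right)
-\bnu^t\tp\Big\},
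\end{align}
and each host can evaluate its own part of the sum. This is the known
duality for least-squares assignments with prescribed sizes
\cite{aurenhammer}. It is not the dual problem of \cite{ma}, and its
outer minimization remains non-convex.

\section{Gaussian Examples}
\label{sec_gauss}

The data model of \cite{ma} is a Gaussian mixture. In this section, we
prove that this assumption does not rescue the original theorem. The
parameters are those of Eqn.~\ref{eq_setting}, the samples are
independent, and all limits hold almost surely.

Take any points $(\ba,\bmm)$ whose centers are bounded uniformly in
$N$ and $k$, and fix $0<\theta<1$. Let $\ba'$ put all the samples in
cluster $1$, let $m'_{1k}=0$, and solve Eqn.~\ref{eq_balance} for
$m'_{2k}$. These centers stay bounded, while the box grows to the
whole line. So Lemma~\ref{lem_dual} applies for all large $N$. The
value $F(\ba',\bmm')=\frac1N\sum_nx_n^2$ also stays bounded. Letting
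$N\to\infty$ and then $\theta\to0$ gives
\begin{align}
\limsup D_b^\ast\leq\limsup F(\ba,\bmm).
\label{eq_gauss}
\end{align}
For the primal values, let $Z$ be standard normal and $u\geq2$. Then
\begin{align}
\E|u+Z|&=u+\sqrt{2/\pi}\int_0^\infty z\,e^{-(u+z)^2/2}\,dz\notag\\
&\leq u+\sqrt{2/\pi}\;\frac{e^{-u^2/2}}{u^2}\ \leq\ u+0.03 .
\end{align}

In the first example, the two sources have means $-2$ and $2$ and unit
variance. Each supplies half of the samples, so that
Eqn.~\ref{eq_setting} gives the true sizes and inverse variances. Each
source is stored on its own host, as in the experiments of \cite{ma}.
By Lemma~\ref{lem_primal}, $\liminf P^\ast\geq5-2.03^2>0.87$. Let each
host split its samples at its source mean, with centers at distance
$\sqrt{2/\pi}$ on either side. Then $F\to1-2/\pi<0.37$. By
Eqn.~\ref{eq_gauss},
\begin{align}
\liminf\,(P^\ast-D_b^\ast)>0.5 .
\end{align}

In the second example, the samples are drawn from the mixture with
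means $-6$ and $2$, unit variances, and probabilities $\frac14$ and
$\frac34$. They are stored in any way on any number of hosts. The
mixture has mean $0$ and second moment $13$, so
$\liminf P^\ast\geq13-3.03^2>3.8$. Assigning each sample to its
source, with centers $-6$ and $2$, gives $F\to1$. Hence
\begin{align}
\liminf\,(P^\ast-D_b^\ast)>2.8 .
\end{align}

\section{Conclusion}
\label{sec_conclusion}

A large number of samples does not by itself close the duality gap of
the decomposition in \cite{ma}. A gap can remain because the primal
value is not convex in the cluster sizes, or because the hosts hold
different data. For independent, identically distributed samples on
$o(N)$ hosts, only the first cause survives in the limit, and it too
disappears at nearly optimal clusterings. These results concern
optimal values only. They do not show that the iterations of \cite{ma}
reach such a clustering.

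\begin{thebibliography}{99}

\bibitem{ma} X.~Ma, ``Large-scale clustering based on data
compression,'' arXiv:1010.4253, 2010.

\bibitem{ma09} X.~Ma, ``Novel blind signal classification method based
on data compression,'' arXiv:0811.0210, 2008.

\bibitem{aubin} J.-P.~Aubin and I.~Ekeland, ``Estimates of the duality
gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1,
pp.~225--245, 1976.

\bibitem{udell} M.~Udell and S.~Boyd, ``Bounding duality gap for
separable problems with linear constraints,'' \emph{Comput. Optim.
Appl.}, vol.~64, pp.~355--378, 2016.

\bibitem{yfantis} V.~Yfantis, A.~Wagner, and M.~Ruskowski, ``Federated
K-means clustering via dual decomposition-based distributed
optimization,'' arXiv:2307.13267, 2023.

\bibitem{geoffrion} A.~M.~Geoffrion, ``Lagrangean relaxation for
integer programming,'' \emph{Math. Programming Study}, vol.~2,
pp.~82--114, 1974.

\bibitem{silvestri} F.~Silvestri, G.~Reinelt, and C.~Schn\"orr,
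``Symmetry-free SDP relaxations for affine subspace clustering,''
arXiv:1607.07387, 2016.

\bibitem{pollard} D.~Pollard, ``Quantization and the method of
$k$-means,'' \emph{IEEE Trans. Inform. Theory}, vol.~28,
pp.~199--205, 1982.

\bibitem{canas} G.~D.~Canas and L.~Rosasco, ``Learning probability
measures with respect to optimal transport metrics,''
arXiv:1209.1077, 2012.

\bibitem{chou} P.~A.~Chou, T.~Lookabaugh, and R.~M.~Gray,
``Entropy-constrained vector quantization,'' \emph{IEEE Trans.
Acoust., Speech, Signal Process.}, vol.~37, pp.~31--42, 1989.

\bibitem{celeux} G.~Celeux and G.~Govaert, ``A classification EM
algorithm for clustering and two stochastic versions,'' \emph{Comput.
Statist. Data Anal.}, vol.~14, pp.~315--332, 1992.

\bibitem{tabor} J.~Tabor and P.~Spurek, ``Cross-entropy clustering,''
arXiv:1210.5594, 2012.

\bibitem{aurenhammer} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov,
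``Minkowski-type theorems and least-squares clustering,''
\emph{Algorithmica}, vol.~20, pp.~61--76, 1998.

\end{thebibliography}

\end{document}
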